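\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{policy}{Channel Selection Policy}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{A Short Proof of the Regret Bound for Collaborative and Coordinated Secondary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider $K$ symmetric secondary users that pool their observations and take turns on the $K$ channels with the largest Upper Confidence Bound (UCB) indexes. Jouini, Di Felice, Bononi and Moy gave a logarithmic bound on the regret of each user. We prove it by a shorter argument, which never estimates how often a channel is selected. First, each wrong selection is charged the amount by which the index of the channel exceeds its mean. Second, all the sampling errors in these charges are replaced by a single random variable, which leaves only the sum $\sum s^{-1/2}$ to evaluate. Hoeffding's inequality is the only external result needed. The proof covers every exploration parameter $\alpha>1$, as the original statement does. It also gives an explicit finite-time bound, whose leading constant is at most half the original one.
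\end{abstract}

\section{Introduction}

In Opportunistic Spectrum Access, secondary users (SUs) transmit on licensed channels while the primary users (PUs) leave them idle. The SUs do not know which channels are best, and their sensors make errors. They can learn faster by \textit{collaborating}, that is, by sharing their rewards, and they can avoid collisions by \textit{coordinating} their choices.

Jouini, Di Felice, Bononi and Moy~\cite{JDBM} combine the $UCB_1$ index with a Round Robin schedule for this purpose. Their main result~\cite[Theorem~1]{JDBM} concerns symmetric networks, in which channel $n$ has the same mean reward $\lambda_n$ for all $K$ users. It states that, for $\alpha>1$, the regret of user $k$ after $t$ slots satisfies
\begin{equation}
\label{eq:original}
R^{(k)}_t\leq\sum_{n\notin\D^*}\frac{4\alpha(\bar\lambda^*-\lambda_n)}{K\Delta_n^2}\ln(t+K-1)+o(\ln t).
\end{equation}
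Here $\D^*$ is the set of the $K$ best channels, $\bar\lambda^*$ is the average of their means, and $\Delta_n$ is the gap between channel $n$ and the worst of them.

The usual route to such a bound has two stages. One counts the selections of each suboptimal channel, and then converts the counts into regret. The second stage is delicate when $K>1$, because the cost of a selection depends on which optimal channel is left out.

This paper makes two contributions. First, we prove (\ref{eq:original}) with neither stage. The index of the selected channel bounds the cost, whichever channel is left out, and these bounds can be added up directly. Second, the same calculation replaces $o(\ln t)$ by an explicit constant, and lowers the asymptotic coefficient of channel $n$ to $2\alpha/(K\Delta_n)$.

Section~\ref{sec:related} reviews earlier proofs and the ideas borrowed from them. Sections~\ref{sec:model} and~\ref{sec:policy} recall the model and the policy. Section~\ref{sec:theory} states the theorem and derives it from two lemmas, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

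\section{Related work}
\label{sec:related}

The counting method for $UCB_1$ is due to Auer, Cesa-Bianchi and Fischer~\cite{Auer}. It fixes a sample size of order $\ln t/\Delta_n^2$ and shows that later selections of channel $n$ require an unlikely deviation. We keep only their union bound for the event that an index falls below its mean. For one user and closely related indexes, asymptotically sharp constants are known \cite[Chapter~8]{LS},~\cite{RZ}.

With several coordinated users, the problem is a bandit with multiple plays~\cite{AVW}. The simplest conversion of counts into regret charges every selection its worst possible cost, as in~\cite{BK}. This puts $\max_j\lambda_j$ in place of $\bar\lambda^*$, which is weaker than (\ref{eq:original}). Komiyama, Honda and Nakagawa~\cite{KHN}, and Luedtke, Kaufmann and Chambaz~\cite{LKC}, obtain optimal constants for other policies. They need a substantial additional argument, showing that channels strictly better than the $K$-th are left out only $o(\ln t)$ times in expectation.

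The proof in~\cite{JDBM} also counts selections. It uses a sample-size threshold, an intermediate level for the indexes, and a double sum for each of two deviation events. It then charges $\bar\lambda^*-\lambda_n$ per selection. For a given selected set this charge can be too small. With $K=2$ and means $(0.9,0.5,0.4)$, the set $\{2,3\}$ loses $0.5$ and is charged $0.3$. To justify the step in expectation, one would need an argument about which optimal channel is left out, and \cite{JDBM} does not give one. Our proof avoids this step and confirms the theorem.

The closest works to ours are those of Kveton \textit{et al.}~\cite{Kveton} and Wang and Chen~\cite{WC}. From~\cite{Kveton} we take the pairing of selected suboptimal channels with omitted optimal ones. That analysis goes on to set a threshold for every pair, order the gaps, and bound the resulting sum by a separate lemma. It treats $\alpha=2$ with one sample per selection, and reaches the coefficient $8\alpha/\Delta_n$. This exceeds $4\alpha(\bar\lambda^*-\lambda_n)/\Delta_n^2$ whenever $\bar\lambda^*-\lambda_n<2\Delta_n$. From~\cite{WC} we take the idea of giving the $s$-th selection a truncated charge of order $s^{-1/2}$. There the charge is derived on a confidence event, where the sampling error is bounded by the confidence radius. Doubling the radius in this way would again give $8\alpha/\Delta_n$. Summing the excess of an index over sample sizes is also familiar from gap-free analyses, see~\cite{GHMS}.

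Our addition is to leave the sampling error inside the truncated charge. The charge is monotone, so the standard device of stochastic domination replaces the errors at all sample sizes by one variable. For Gaussian rewards, as in~\cite{RZ}, the normalized errors already have a common law, and domination plays that role here. No confidence event is then needed for the suboptimal channels, and there is no parameter to tune.

\section{Network model}
\label{sec:model}

We use the symmetric model of~\cite{JDBM}.

\subsection{Primary Network}

There are $N$ channels, indexed by $\D=\{1,\dots,N\}$, and time is divided into slots $t=0,1,2,\dots$. Channel $n$ is idle with probability $\mu_n$, independently across channels and slots.

\subsection{Secondary Users model}

In each slot, each of $K\leq N$ users senses one channel and transmits if it appears idle. On channel $n$, every user has false alarm probability $\epsilon_n$ and miss detection probability $\delta_n$, independently of the past. The policy below never puts two users on the same channel in the same slot. The reward $r^{(k)}_t$ of user $k$ is therefore $1$ if its channel is idle and sensed idle, and $0$ otherwise.

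Given the past, each visit to channel $n$ thus yields a Bernoulli reward with mean
$$\lambda_n=(1-\epsilon_n)\mu_n.$$
As usual, we regard the successive rewards of channel $n$, whichever users collect them, as read from an infinite sequence $\rho_{n,1},\rho_{n,2},\dots$ of independent Bernoulli variables with this mean.

\section{Learning Mechanism}
\label{sec:policy}

Round $m=0,1,2,\dots$ consists of the slots $Km,\dots,Km+K-1$. Suppose that the network has collected $T_n$ rewards on channel $n$ before round $m$, with average $\overline W_n$. The index of this channel is then
$$B_n(m)=\overline W_n+\sqrt{\frac{\alpha\ln(Km)}{T_n}},$$
with the usual convention $B_n(m)=+\infty$ if $T_n=0$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{policy}[$CC$-$UCB_1(K,\alpha)$ with Round Robin~\cite{JDBM}]
\label{pol}
In round $m$:
\begin{itemize}
\item Step 1: Select a set $\A_m$ of $K$ channels with the largest indexes. Ties are broken by any rule common to the users.
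\item Step 2: Rotate the users over $\A_m$, so that each user visits each of these channels once and no two users collide.
\item Step 3: Share all the rewards of the round.
\end{itemize}
\end{policy}
}}
\medskip

Each selection of a channel produces $K$ rewards. We denote the normalized sampling error after $s\geq1$ selections by
$$Z_{n,s}=\frac{1}{\sqrt{Ks}}\sum_{i=1}^{Ks}(\rho_{n,i}-\lambda_n).$$
If channel $n$ was selected exactly $s\geq1$ times before round $m$, then $s\leq m$ and
\begin{equation}
\label{eq:index}
B_n(m)-\lambda_n=\frac{Z_{n,s}+\sqrt{\alpha\ln(Km)}}{\sqrt{Ks}}.
\end{equation}
Hoeffding's inequality~\cite{Hoeffding} for independent variables in $[0,1]$ states that, for fixed $n$, $s$ and $y\geq0$,
\begin{equation}
\label{eq:hoeffding}
\Prob(Z_{n,s}\geq y)\leq e^{-2y^2}
\qquad\text{and}\qquad
\Prob(Z_{n,s}\leq-y)\leq e^{-2y^2}.
\end{equation}

\section{Theoretical analysis}
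\label{sec:theory}

\subsection{Definition of the Expected Cumulated Regret}

Let $\D^*$ be a set of $K$ channels with the largest means, and put
$$\bar\lambda^*=\frac1K\sum_{j\in\D^*}\lambda_j,
\qquad
\Delta_n=\min_{j\in\D^*}\lambda_j-\lambda_n\quad(n\notin\D^*).$$
We assume that $\Delta_n>0$ for all $n\notin\D^*$, since (\ref{eq:original}) divides by these gaps. All other ties between means are allowed. A user rotating over $\D^*$ earns $\bar\lambda^*$ per slot on average. As in the Appendix of~\cite{JDBM}, regret is measured against this rate:
$$R^{(k)}_t=t\bar\lambda^*-\E\left[\sum_{\tau=0}^{t-1}r^{(k)}_\tau\right].$$

\subsection{Theoretical Results: Symmetric Networks}

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{theorem}[Finite-Time Upper Bound of the Regret]
\label{thm}
Let $1\leq K\leq N$ and $\alpha>1$. Under Policy~\ref{pol}, for every user $k$ and every $t\geq1$,
\begin{equation}
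\label{eq:main}
R^{(k)}_t\leq\sum_{n\notin\D^*}\frac{\bigl(1+\sqrt{2\alpha\ln t}\bigr)^2}{K\Delta_n}+N+\frac{1}{2\alpha-2}.
\end{equation}
In particular, (\ref{eq:original}) holds with $o(\ln t)$ replaced by the constant
$$N+\frac{1}{2\alpha-2}+\sum_{n\notin\D^*}\frac{2}{K\Delta_n}.$$
\end{theorem}
}}
\medskip

\begin{IEEEproof}
Put $c=\sqrt{\alpha\ln t}$ and $f_n(x)=x\,\mathbf 1_{\{x\geq\Delta_n\}}$, and define
\begin{equation}
\label{eq:UV}
U=\sum_{j\in\D^*}\sum_{m\geq1}\mathbf 1_{\{B_j(m)<\lambda_j\}},
\qquad
V_n=\sum_{s\geq1}f_n\!\left(\frac{Z_{n,s}+c}{\sqrt{Ks}}\right).
\end{equation}
Thus $U$ counts the underestimates of optimal channels, and $V_n$ is the total charge of a suboptimal channel $n$. Lemma~\ref{lem:charge} in the Appendix gives
$$R^{(k)}_t\leq N-1+\E[U]+\sum_{n\notin\D^*}\E[V_n],$$
and Lemma~\ref{lem:mean} gives
$$\E[U]\leq1+\frac{1}{2\alpha-2},
\qquad
\E[V_n]\leq\frac{(1+\sqrt2\,c)^2}{K\Delta_n}.$$
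Together they prove (\ref{eq:main}). The last assertion follows because $(1+\sqrt2\,c)^2\leq2+4\alpha\ln(t+K-1)$ and $\Delta_n\leq\bar\lambda^*-\lambda_n$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

We have proved the regret bound of~\cite{JDBM} for the same policy and the same range of parameters, by summing the costs of wrong selections without counting them. The leading coefficient in (\ref{eq:main}) is $\sum_{n\notin\D^*}2\alpha/(K\Delta_n)$, which does not depend on the spread of the $K$ best channels. In the symmetric scenario simulated in~\cite{JDBM} ($K=3$, $N=10$, $\alpha=1.1$), it is about $19.2$, against $60.7$ in (\ref{eq:original}). We do not claim that it is optimal. The Bernoulli law was used only through its range and (\ref{eq:hoeffding}), so the proof applies unchanged to any reward distributions on $[0,1]$.

\begin{thebibliography}{99}

\bibitem{JDBM} W.~Jouini, M.~Di~Felice, L.~Bononi, and C.~Moy. Collaboration and coordination in secondary networks for opportunistic spectrum access. arXiv:1204.3005, 2012.

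\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \textit{Machine Learning}, 47:235--256, 2002.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{RZ} H.~Ren and C.-H.~Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.

\bibitem{AVW} V.~Anantharam, P.~Varaiya, and J.~Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part~I: I.I.D. rewards. \textit{IEEE Transactions on Automatic Control}, 32(11):968--976, 1987.

\bibitem{BK} L.~Besson and E.~Kaufmann. Multi-player bandits revisited. In \textit{Algorithmic Learning Theory}, 2018. arXiv:1711.02317.

\bibitem{KHN} J.~Komiyama, J.~Honda, and H.~Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. In \textit{International Conference on Machine Learning}, 2015. arXiv:1506.00779.

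\bibitem{LKC} A.~Luedtke, E.~Kaufmann, and A.~Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. \textit{Machine Learning}, 108, 2019. arXiv:1606.09388.

\bibitem{Kveton} B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In \textit{Uncertainty in Artificial Intelligence}, 2014. arXiv:1403.5045.

\bibitem{WC} Q.~Wang and W.~Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In \textit{Advances in Neural Information Processing Systems}, 2017. arXiv:1703.01610.

\bibitem{GHMS} A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \textit{Journal of Machine Learning Research}, 23, 2022. arXiv:1805.05071.

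\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\section*{Appendix: Proofs}

Both lemmas are stated under the assumptions of Theorem~\ref{thm}, with $U$ and $V_n$ as in (\ref{eq:UV}).

\begin{lemma}[Regret and charges]
\label{lem:charge}
$R^{(k)}_t\leq N-1+\E[U]+\sum_{n\notin\D^*}\E[V_n]$.
\end{lemma}

\begin{IEEEproof}
An incomplete last round contributes at most $K-1$ to the regret. In a complete round $m$, the set $\A_m$ is chosen beforehand and the user visits each of its channels once. The round therefore contributes the expectation of $\sum_{j\in\D^*}\lambda_j-\sum_{n\in\A_m}\lambda_n$. Pair the channels $n\in\A_m\setminus\D^*$ one-to-one with the channels $j\in\D^*\setminus\A_m$. The difference is then the sum of the costs $\lambda_j-\lambda_n$ of the pairs, and Step~1 gives $B_j(m)\leq B_n(m)$ in every pair.

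If $n$ is selected for the first time, or if $B_j(m)<\lambda_j$, we bound the cost by $1$. Over all rounds there are at most $N-K+U$ such pairs. In any other pair, $n$ has been selected $s\geq1$ times before, and (\ref{eq:index}) with $Km\leq t$ gives
$$\Delta_n\leq\lambda_j-\lambda_n\leq B_j(m)-\lambda_n\leq B_n(m)-\lambda_n\leq\frac{Z_{n,s}+c}{\sqrt{Ks}}.$$
Hence the cost is at most the $s$-th term of $V_n$. These terms are nonnegative, and none is used twice, because $s$ increases with each selection of $n$. Adding the costs and taking expectations proves the lemma.
\end{IEEEproof}

\begin{lemma}[Expected charges]
\label{lem:mean}
$\E[U]\leq1+1/(2\alpha-2)$, and $\E[V_n]\leq(1+\sqrt2\,c)^2/(K\Delta_n)$ for $n\notin\D^*$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:index}), if $B_j(m)<\lambda_j$ then $Z_{j,s}<-\sqrt{\alpha\ln(Km)}$ for some $1\leq s\leq m$. So (\ref{eq:hoeffding}) gives
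$$\E[U]\leq K\sum_{m\geq1}m\,(Km)^{-2\alpha}\leq\sum_{m\geq1}m^{1-2\alpha}\leq1+\frac{1}{2\alpha-2}.$$

Next, $\sum_{1\leq s\leq x}s^{-1/2}\leq2\sqrt x$ for $x\geq0$. For every number $z\geq0$, it follows that
\begin{equation}
\label{eq:sum}
\sum_{s\geq1}f_n\!\left(\frac{z}{\sqrt{Ks}}\right)
=\frac{z}{\sqrt K}\sum_{1\leq s\leq z^2/(K\Delta_n^2)}\frac1{\sqrt s}
\leq\frac{2z^2}{K\Delta_n}.
\end{equation}
Let $Y\geq0$ be a random variable with $\Prob(Y\geq y)=e^{-2y^2}$ for $y\geq0$. Then $\E[Y^2]=1/2$, and hence $\E[Y]\leq1/\sqrt2$. By (\ref{eq:hoeffding}), $\Prob(Z_{n,s}\geq y)\leq\Prob(Y\geq y)$ for all real $y$. Since $f_n$ is nondecreasing, replacing $Z_{n,s}$ by $Y$ cannot decrease the expectation of the $s$-th term of $V_n$.\footnote{Explicitly, $\E[f_n(X)]=\int_0^\infty\Prob(X\geq\max\{u,\Delta_n\})\,du$ for any real random variable $X$. The comparison is made one term at a time, so the dependence among the $Z_{n,s}$ plays no role.} Summing these nonnegative terms and applying (\ref{eq:sum}) with $z=Y+c$, we obtain
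$$\E[V_n]\leq\E\left[\sum_{s\geq1}f_n\!\left(\frac{Y+c}{\sqrt{Ks}}\right)\right]
\leq\frac{2\,\E[(Y+c)^2]}{K\Delta_n}
\leq\frac{(1+\sqrt2\,c)^2}{K\Delta_n}.$$
\end{IEEEproof}

\end{document}
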